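\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{proposition}{Proposition}

\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\side}{\operatorname{side}}

\begin{document}

\title[]{Optimal $L^2$ Discrepancy from the Reflections\\ of a Generic Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{11K38, 20F55, 60J05, 65D32, 65F10}
\keywords{Reflections, spherical cap discrepancy, Kaczmarz method}

\begin{abstract}
Let $A \in \mathbb{R}^{n\times n}$ be invertible, $n \geq 3$ and $d=n-1$. Successive reflections of a point in the hyperplanes of $Ax=b$ stay on a $d$-dimensional sphere around the solution. Steinerberger asked whether a cheap deterministic order spreads these points more evenly than a random one. If the reflections generate a finite or a reducible group, no order equidistributes. In all other cases we construct, for every starting point and every $N$, an order whose $N$ points, counted with multiplicity, have $L^2$ spherical cap discrepancy
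$$ O\big(N^{-\frac12-\frac1{2d}}\big).$$
By a theorem of Beck, no configuration of $N$ points has a better rate. The construction is deterministic, takes $N(\log N)^{O(1)}$ arithmetic operations and needs no Diophantine condition. A second, randomized rule gives one infinite sequence that attains this rate up to logarithms, uniformly over all caps. The constants depend on $A$.
\end{abstract}

\maketitle

\section{Introduction and Results}
\subsection{Introduction.}
Let $A \in \mathbb{R}^{n \times n}$ be invertible with rows $a_1,\dots,a_n$, and let $x$ solve $Ax=b$. Each of the reflections
$$ R_i y = y + 2\,\frac{b_i - \langle a_i,y\rangle}{\|a_i\|^2}\,a_i $$
fixes $x$. A \emph{reflection sequence} $x_{k+1} = R_{i_k}x_k$ therefore never leaves the sphere with center $x$ that passes through $x_1 \neq x$. Steinerberger \cite{stein} proved that for independent random indices the mean of the first $N$ points approaches $x$ at rate $N^{-1/2}$. His paper closes by asking for a cheap deterministic order that distributes the points better over the sphere. We show that the order can be chosen so that, in mean square over all caps, the points are as well distributed as any $N$ points can be.

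From now on $n \geq 3$ and $d=n-1$. We translate and rescale so that $x=0$ and $x_1 \in \Sd$, and we write $\sigma$ for the normalized surface measure. For the caps $C(u,t)=\{y \in \Sd: \langle u,y\rangle \geq t\}$ put
$$ \operatorname{err}(u,t) = \frac{\#\{k \leq N: x_k \in C(u,t)\}}{N} - \sigma(C(u,t)).$$
The two standard measures of uniformity are
$$ D_\infty = \sup_{u,t}|\operatorname{err}(u,t)| \qquad \mbox{and} \qquad D_2 = \Big(\int_{-1}^1\int_{\Sd} \operatorname{err}(u,t)^2\,d\sigma(u)\,dt\Big)^{1/2}.$$
Beck \cite{beck1} proved that any $N$ points satisfy $D_2 \geq c_d N^{-1/2-1/(2d)}$, and \cite{beck2} that there are points with $D_\infty \leq C_d N^{-1/2-1/(2d)}\sqrt{\log N}$. The random order does not get below $N^{-1/2}$, and periodic orders do not equidistribute at all (see \S 3).

There are two situations in which no order can work. If the group generated by $R_1,\dots,R_n$ is finite, so is the orbit of $x_1$. If the rows split into two nonempty, mutually orthogonal families, which is to say that the group is reducible, then the length of the projection of $x_k$ onto the span of either family does not depend on $k$. We call $A$ \emph{generic} if neither occurs. It suffices that no two rows are orthogonal and that one angle between rows is an irrational multiple of $\pi$, so almost every matrix is generic.

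\subsection{A Deterministic Order.}
Let $H^s$ be the Sobolev space on $\Sd$ with its usual $O(n)$-invariant norm. The discrepancy $D_2$ is comparable to the worst integration error over the unit ball of $H^{(d+1)/2}$, see \cite{bssw}. Our main result covers a range of exponents which includes this one.

\begin{thm}
Let $n \geq 3$, let $A$ be generic and let $d/2<s<d$. For every $x_1 \in \Sd$ and every $N \geq 2$ there is a reflection sequence $x_1,\dots,x_N$ such that
$$ \left| \frac1N \sum_{k=1}^N f(x_k) - \int f\,d\sigma \right| \leq C_{A,s}\, N^{-s/d}\,\|f\|_{H^s} \qquad \mbox{for all } f \in H^s.$$
For $s=(d+1)/2$ this gives
$$ D_2 \leq C_A\, N^{-\frac12-\frac1{2d}}.$$
For fixed $A$ and $s$, the order can be computed deterministically with $N(\log N)^{O(1)}$ operations on real numbers.
\end{thm}

\textbf{Remarks.}
\begin{itemize}
\item Both estimates are optimal up to the constant. No cubature rule with $N$ nodes and arbitrary weights has worst-case error below $cN^{-s/d}$ \cite{hesse}. Thus either no order equidistributes, or the requirement that each point be one of the $n$ mirror images of its predecessor costs only a constant factor.
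\item Nothing is assumed about the arithmetic of the angles, and no spectral gap is used. For $n=2$ a Diophantine condition would be needed, see \S 3.
\item The order depends on $N$ and $x_1$. The sequence often retraces its steps, and its points are counted with multiplicity. By the first remark, at least $cN$ of them are distinct.
\item The theorem concerns a fixed system and $N \to \infty$. The construction uses the center of the sphere, and we do not track the dependence on $n$. It is not a faster way of solving $Ax=b$.
\end{itemize}

\subsection{An Infinite Sequence.}
If we accept logarithms and random choices, then one sequence works for all $N$ and all caps. The rule stays close to the random walk of \cite{stein}. Almost every index is drawn uniformly, and an occasional step is biased slightly away from regions that have received more than their share of points.

\begin{thm}
Let $n \geq 3$ and let $A$ be generic. There are a constant $C$ and a randomized rule for the indices such that, for every $x_1 \in \Sd$, almost surely the first $N$ points satisfy
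$$ D_\infty \leq N^{-\frac12-\frac1{2d}} (\log N)^{C} \qquad \mbox{for all sufficiently large } N.$$
The rule produces these $N$ points with $N(\log N)^{O(1)}$ operations on real numbers.
\end{thm}

\subsection{Related results.}
Shao \cite{shao} studied the cyclic order and showed that its averages approach the center at rate $1/N$. This settles a version of the question for linear test functions, but the points remain on finitely many tori.

Distributing points by a finitely generated group of rotations goes back to Arnold \& Krylov \cite{arnold}. For special arithmetic rotations of $\mathbb{S}^2$, Lubotzky, Phillips \& Sarnak \cite{lps} applied all reduced words of a given length to a point and obtained $D_2 \lesssim N^{-1/2}$ and $D_\infty \lesssim N^{-1/3}$ up to logarithms. Our exponent on $\mathbb{S}^2$ is $3/4$. Nets generated by random rotations are studied in \cite{chak}.

Choosing the order of reflections amounts to choosing the driver sequence of a Markov chain. Dick, Rudolf \& Zhu \cite{drz} showed that uniformly ergodic chains have deterministic driver sequences with almost the Monte Carlo rate. Dick \& Rudolf \cite{dr} obtained better rates under an additional assumption that lets the chain move from anywhere to anywhere in one step. Here a step has only $n$ possible outcomes.

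The proof of Theorem 1 borrows positive cubature by duality (compare \cite{mnw}), the rounding argument of Beck \& Fiala \cite{bf} and the idea of a Kakutani--Rokhlin tower. The feedback in Theorem 2 is modeled on the online thinning of Dwivedi, Feldheim, Gurel-Gurevich \& Ramdas \cite{dfgr} and on the self-balancing walk of Alweiss, Liu \& Sawhney \cite{als}. In those settings a decision has no influence on the candidates offered later, whereas here it determines them. Self-repellent walks on finite graphs were used to reduce variance in \cite{doshi}.

\section{Proof of the Theorems}

\subsection{Preliminaries.}
Implicit constants may depend on $A$ and $s$, and $N$ is large. A \emph{word} $w=(i_1,\dots,i_\ell)$ has length $|w|=\ell$ and acts as $R_{i_\ell}\cdots R_{i_1}$.

An infinite irreducible group generated by reflections is dense in $O(n)$ \cite{eaton}. Hence the rotations $R_iR_j$ form an inverse-closed set generating a dense subgroup of $SO(n)$, which is compact and semisimple for $n \geq 3$. The Solovay--Kitaev theorem for such groups \cite{kup1,kup2} gives a constant $a \geq 1$ with the following property.
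\begin{quote}
(SK) For $g \in SO(n)$ and $0<\eta<1/2$, a deterministic algorithm finds in time $O(\log^a(1/\eta))$ a word $w$ of even length $O(\log^a(1/\eta))$ with $\|w-g\| \leq \eta$.
\end{quote}

Project the $2n$ faces of $[-1,1]^n$ radially onto $\Sd$ and parametrize each by $[0,1]^d$. A \emph{cube} is the image of a dyadic subcube, and $\side(Q)$ is its side length in the chart. Boundaries are assigned so that the generations of cubes form nested partitions of $\Sd$. The charts are smooth and bi-Lipschitz, which implies the following.
\begin{quote}
(C) Inside a cube of side $\Delta$, the boundary of a cap meets $O((\Delta/\delta)^{d-1})$ cubes of side $\delta \leq \Delta$.
\end{quote}

Let $\mathcal{P}$ be the space of polynomials of degree at most $d$ in the chart coordinates, and let $[f]_Q$ be the Sobolev--Slobodeckij seminorm of order $s$ on $Q$. The Bramble--Hilbert lemma (see \cite{dupont} for fractional $s$), Sobolev embedding and scaling give $p_Q \in \mathcal{P}$ with
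\begin{equation}\label{bh}
\sup_Q |f-p_Q| \lesssim \side(Q)^{s-d/2}\,[f]_Q, \qquad \sum_Q [f]_Q^2 \lesssim \|f\|_{H^s}^2,
\end{equation}
where the sum is over any family of disjoint cubes. For a signed measure $\nu$ let
$$ \|\nu\|_* = \sup\Big\{ \Big|\int f\,d\nu\Big| : \|f\|_{H^s} \leq 1,\ \int f\,d\sigma = 0\Big\}.$$
This seminorm is invariant under $O(n)$, vanishes on $\sigma$ and is $O(1)$ on unit point masses. Theorem 1 asks for $\|\sum_{k \leq N}\delta_{x_k}\|_* \lesssim N^{1-s/d}$.

The plan is as follows. Retracing steps lets us give integer weights to the points we visit (\S 2.2), and suitable weights turn an evenly spread set into an optimal cubature rule (\S 2.3). Reaching a prescribed point by (SK) costs a power of $\log N$. To avoid losing this factor, we build an evenly spread set that single reflections connect to a much sparser set (\S 2.4), and we pay only for reaching the sparse set (\S 2.5).

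\subsection{Layers.}
A \emph{layer} consists of a finite multiset $Z \subset \Sd$, positive integer weights $t(z)$ and a finite set $\Sigma$ of words. We write $\nu=\sum_z t(z)\delta_z$ and $\ell(\Sigma) = 2\sum_{w \in \Sigma}|w|$. A finite family of layers is \emph{connected} if each of its points can be reached from $x_1$ by moves $z \mapsto wz$, where $z$ and $w$ belong to a common layer.

\begin{lem}
For a connected family of layers there is a closed reflection sequence starting at $x_1$ whose counting measure is a sum of one term for each layer. The term of $(Z,t,\Sigma)$ has mass $\ell(\Sigma)\sum_z t(z)$ and seminorm at most $\ell(\Sigma)\|\nu\|_*$.
\end{lem}

\begin{proof}
The excursion along $w=(i_1,\dots,i_\ell)$ is the word $(i_1,\dots,i_\ell,i_\ell,\dots,i_1)$. A \emph{round} consists of the excursions along all $w \in \Sigma$, one after the other. Started at $z$, it passes through every $wz$ and returns to $z$. The points it produces are $gz$, where $g$ runs through a list of $\ell(\Sigma)$ isometries that does not depend on $z$.

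Begin with the empty loop at $x_1$. Whenever the loop passes through a point $z$ of a layer which has not been treated yet, insert $t(z)$ rounds of that layer there. By connectedness all points are eventually treated. The layer then contributes $\sum_g g_*\nu$, and $\|g_*\nu\|_*=\|\nu\|_*$.
\end{proof}

\subsection{Integer weights.}

\begin{lem}
There are constants $k_0$ and $c_0>0$ with the following property. Let $\mathcal{Q}$ be a partition of $\Sd$ into cubes of side at least $\delta$, let $Y$ be a finite multiset and let $\Lambda>0$. Suppose that for every $Q \in \mathcal{Q}$
\begin{enumerate}
\item[(a)] each subcube of $Q$ of side $2^{-k_0}\side(Q)$ contains a point of $Y$,
\item[(b)] $\#(Y \cap Q) \leq c_0 \Lambda\sigma(Q)$.
\end{enumerate}
Then there are positive integers $t(y)$ with $\sum_y t(y) = \Lambda+O(1)$ and
$$ \Big\|\sum_{y \in Y} t(y)\delta_y\Big\|_* \lesssim \Lambda\Big(\sum_{Q \in \mathcal{Q}} \side(Q)^{d+2s}\Big)^{1/2} + \delta^{s-d}.$$
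\end{lem}

\begin{proof}
We first find real weights. Fix $Q \in \mathcal{Q}$ and select one point of $Y$ in each subcube from (a). By equivalence of norms on $\mathcal{P}$ and scaling, there is $c_0$ such that $\int_Q|p|\,d\sigma \geq 2c_0\sigma(Q)\sup_Q|p|$ for all $p \in \mathcal{P}$. For the same reason, if $p \geq 0$ at the selected points, then $p \geq -C2^{-k_0}\sup_Q|p|$ on $Q$. For large $k_0$ such a polynomial has $\int_Q p\,d\sigma \geq c_0\sigma(Q)\sup_Q|p|$, so (b) gives
$$ \Lambda\int_Q p\,d\sigma - \sum_{y \in Y\cap Q}p(y) \geq 0.$$
By Farkas' lemma, the functional on the left is a nonnegative combination of evaluations at the selected points. We obtain real weights $t_0(y) \geq 1$, equal to $1$ except at the $O(1)$ selected points, with $\sum_{y\in Y \cap Q} t_0(y)p(y) = \Lambda\int_Q p\,d\sigma$ for all $p \in \mathcal{P}$. By \eqref{bh},
$$ \Big|\sum_y t_0(y)f(y) - \Lambda\int f\,d\sigma\Big| \leq 2\Lambda\sum_Q \sigma(Q)\sup_Q|f-p_Q| \lesssim \Lambda\sum_Q \side(Q)^{d/2+s}[f]_Q,$$
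and Cauchy--Schwarz gives the first term.

We now round. Go through the cubes that contain a member of $\mathcal{Q}$, from small to large. As long as the current cube contains more than $\dim\mathcal{P}$ non-integer weights, some nonzero vector supported on them annihilates $\mathcal{P}$. Move along this vector until one more weight becomes an integer, and never change that weight again. After the faces have been treated, round the remaining weights down. The result satisfies $1 \leq \lfloor t_0\rfloor \leq t \leq \lceil t_0\rceil$.

Let $e=\sum_y (t(y)-t_0(y))\delta_y$. The moments on a treated cube $Q$ are unchanged until $Q$ is finished, and afterwards at most $\dim\mathcal{P}$ weights in $Q$ move, each by at most $1$. Hence
\begin{equation}\label{round}
\Big|\int_Q p\,de\Big| \leq \dim\mathcal{P}\cdot\sup_Q|p| \qquad \mbox{for all } p \in \mathcal{P}.
\end{equation}
Taking $p=1$ on the faces gives the total weight. If $Q_k \in \mathcal{Q}$ has ancestors $Q_{k-1}\subset\dots\subset Q_0$, then on $Q_k$ we write
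$$ f = p_{Q_0} + \sum_{i=1}^k (p_{Q_i}-p_{Q_{i-1}}) + (f-p_{Q_k}).$$
Integrate against $e$ and group the terms by cubes. For the polynomial terms use \eqref{round}, and for the last term use that $e$ has total variation $O(1)$ on $Q_k$. By \eqref{bh} and Cauchy--Schwarz, the $O(2^{jd})$ cubes of side $2^{-j}$ contribute
$$ \lesssim 2^{-j(s-d/2)}\,2^{jd/2}\,\|f\|_{H^s} = 2^{j(d-s)}\|f\|_{H^s}.$$
Since $s<d$, the sum over $2^{-j} \geq \delta$ is $O(\delta^{s-d}\|f\|_{H^s})$.
\end{proof}

Call $Z$ a \emph{$\rho$-net} if every point of $\Sd$ is within $O(\rho)$ of $Z$ and every ball of radius $\rho$ contains $O(1)$ points of $Z$. Apply Lemma 2 with cubes whose side is a large multiple of $\rho$ and with $\Lambda$ a large multiple of $\rho^{-d}$. It shows that a $\rho$-net with $\rho \leq 1$ has positive integer weights with
\begin{equation}\label{net}
\sum_z t(z) \lesssim \rho^{-d} \qquad \mbox{and} \qquad \|\nu\|_* \lesssim \rho^{s-d}.
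\end{equation}
If $\rho$ exceeds a small constant, we simply take all weights equal to $1$.

\subsection{An evenly spread set with few components.}

\begin{lem}
Fix $\kappa \geq 1$. Let $\delta$ be a sufficiently small power of $2$, and put $r = (\log(1/\delta))^{-\kappa}$ and $\rho=\delta r^{-1/d}$. There are finite sets $V \subset Y \subset \Sd$ and a partition $\mathcal{Q}$ into cubes of side between $\delta$ and $\delta^{1-o(1)}$ such that
\begin{enumerate}
\item[(i)] every point of $Y$ is joined to $V$ by a reflection sequence inside $Y$,
\item[(ii)] every ball of radius $\rho$ contains $O(1)$ points of $V$,
\item[(iii)] every $Q \in \mathcal{Q}$ satisfies {\rm (a)} and $\#(Y\cap Q) \lesssim \delta^{-d}\sigma(Q)$,
\item[(iv)] $\sum_{Q \in \mathcal{Q}} \side(Q)^{d+2s} \lesssim \delta^{2s}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X$ be the set of centers of the cubes of side $\delta$. Let $F$ be the cap of all points within distance $r$ of $x_1$, and let $Z = X\cap F$.

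\emph{Step 1: folding the sphere into $F$.} Put $H=\lceil C\log^a(1/r)\rceil$ with $C$ large. By (SK) there is a set $\mathcal{W}$ of $O(Hr^{-d})$ words of length at most $H$, closed under deleting the last letter, such that the caps $wF$ with $w \in \mathcal{W}$ cover $\Sd$. Order $\mathcal{W}$ by length, breaking ties in a fixed way, and let $w(y)$ be the first word with $y \in wF$. For $y \notin F$ put $\pi(y)=R_iy$, where $i$ is the last letter of $w(y)$. Then $|w(\pi(y))|<|w(y)|$. Iterating $\pi$ therefore leads into $F$ after at most $H$ steps, and we call the point of arrival the \emph{root} of $y$. Let $Y_1$ be the set of points whose root lies in $Z$. Each of them is joined to $Z$ inside $Y_1$.

Let $B=n^{2H+1}$. Since $H \asymp (\log\log(1/\delta))^a$, we have $B \to \infty$ and $B=\delta^{-o(1)}$. Let $\mathcal{B}$ be the union of the boundaries of the caps $gF$, where $g$ runs over all words of length at most $2H$. There are at most $B$ of these.

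Suppose that a cube $Q$ does not meet $\mathcal{B}$. For $|g| \leq H$, the connected set $gQ$ then avoids the boundary of every $wF$ with $w \in \mathcal{W}$, so $w(\cdot)$ is constant on $gQ$. By induction on the number of steps, the root map agrees on $Q$ with a single isometry $g_Q$. Thus
\begin{equation}\label{copy}
Y_1 \cap Q = Q \cap g_Q^{-1}X \qquad \mbox{if } Q \cap \mathcal{B} = \emptyset.
\end{equation}
Moreover, all of $Y_1$ is contained in a union of at most $B$ isometric copies of $X$.

\emph{Step 2: the set $V$.} Grow a set $\mathcal{T}$ of words, starting with the empty word. Add a one-letter extension $g$ of a member whenever $gx_1$ has distance more than $3r$ from $\mathcal{T}x_1$. When this is no longer possible, every $R_i$ maps $\mathcal{T}x_1$ into its $3r$-neighborhood. Reflections are isometries, so $wx_1$ is within $3r|w|$ of $\mathcal{T}x_1$ for every word $w$. Taking $w \in \mathcal{W}$ shows that every point of $\Sd$ is within $(3H+1)r$ of $\mathcal{T}x_1$. Hence $\#\mathcal{T} \gtrsim (Hr)^{-d}$. As $d \geq 2$, this gives $\#\mathcal{T} \geq 2n/r$ for small $\delta$.

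Let $Y=Y_1\cup\mathcal{T}Z$. Color each point of $X$ by its face and by its grid coordinates modulo $\lfloor r^{-1/d}\rfloor$. There are at most $2n/r$ colors, and points of equal color are $\gtrsim\rho$ apart. Assign distinct members of $\mathcal{T}$ to the colors, write $g_z$ for the word assigned to the color of $z$, and put
$$ V=\{g_z z: z \in Z\}.$$
The initial segments of $g_z$ belong to $\mathcal{T}$, so $z$ is joined to $g_zz$ inside $Y$. This proves (i). The caps $gF$ with $g \in \mathcal{T}$ are at distance at least $r>\rho$ from each other, which proves (ii). It also shows that $\mathcal{T}Z$ has $O(1)$ points in every ball of radius $\delta$.

\emph{Step 3: the partition.} Call a cube \emph{small} if its side is $K\delta$, where the constant $K$ is a large power of $2$. By \eqref{copy}, a small cube that avoids $\mathcal{B}$ satisfies (a) and contains $O(1)$ points of $Y$. Any small cube contains $O(B)$ points of $Y$.

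Call a cube \emph{large} if its side is $\Delta$, a fixed power of $2$ with $\Delta \asymp B^2\delta$. By (C), the proportion of small cubes in a large cube that meet $\mathcal{B}$ is $O(B\delta/\Delta)=O(1/B)$. A large cube therefore contains $O((\Delta/\delta)^d)$ points of $Y$. Since $B \to \infty$, each of its subcubes of side $2^{-k_0}\Delta$ contains a small cube that avoids $\mathcal{B}$, so it also satisfies (a).

Let $\mathcal{Q}$ consist of the large cubes that meet $\mathcal{B}$ and of the small cubes inside all other large cubes. Then (iii) holds. By (C) there are $O(B\Delta^{1-d})$ large cubes in $\mathcal{Q}$, and so
$$ \sum_{Q \in \mathcal{Q}}\side(Q)^{d+2s} \lesssim \delta^{2s}+B\Delta^{1+2s} = \delta^{2s}+\delta^{2s+1-o(1)}.$$
This proves (iv).
\end{proof}

\subsection{Reaching the components.}

\begin{lem}
Let $0<\beta<\rho<1/2$, and let $V$ have $O(1)$ points in every ball of radius $\rho$. There is a connected family of layers such that every $v \in V$ is within $\beta$ of a point $v'=wz$, with $z$ and $w$ from a common layer. In Lemma 1 these layers contribute
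$$ \mbox{mass } O\big(\rho^{-d}\log^{a+1}(1/\beta)\big) \quad \mbox{and seminorm } O\big(\rho^{s-d}\log^{a+1}(1/\beta)\big).$$
\end{lem}

\begin{proof}
Let $J=\lceil\log_2(1/\beta)\rceil$ and $V_0=\{x_1\}$. For $j \geq 1$ with $2^{-j}>\rho$, let $V_j$ be the set of centers of the cubes of side $2^{-j}$. For all larger $j \leq J$, let $V_j$ be the union of $V$ and the last of these sets. In every case, each $v \in V_{j+1}$ is within $C2^{-j}$ of some $u \in V_j$.

By (SK) there is a set $\Sigma_j$ of $O(1)$ words of length $O(J^a)$ such that every rotation $g$ with $\|g-I\| \leq (C+1)2^{-j}$ is within $2^{-j-1}$ of one of them. We define points $z_j(v)$ within $2^{-j}$ of $v \in V_j$, starting with $z_0(x_1)=x_1$. For $v$ and $u$ as above, a plane rotation $g$ takes $z_j(u)$ to $v$ and satisfies $\|g-I\| = \|z_j(u)-v\| \leq (C+1)2^{-j}$. Put $z_{j+1}(v)=w z_j(u)$, where $w \in \Sigma_j$ approximates $g$.

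The multiset $Z_j=\{z_j(v): v \in V_j\}$ is a $\max(2^{-j},\rho)$-net. Give it the weights \eqref{net} and the words $\Sigma_j$. The layers with $0 \leq j<J$ have the required properties, with $v'=z_J(v)$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Apply Lemma 3 with $\kappa=(a+2)d/(d-s)$ and $\delta \asymp N^{-1/d}$. By (iii), we can choose the constant in $\delta$ so that (b) holds for every $\Lambda \geq N/(4n)$. Fix $0<\alpha<1$ such that $H^s$ embeds into the H\"older space $C^\alpha$, and apply Lemma 4 to $V$ with $\beta=N^{-1/\alpha}$. Since $\rho^{-d}=r\delta^{-d}$, the resulting layers contribute mass
$$ N_0 \lesssim Nr\log^{a+1}N = o(N)$$
and seminorm
$$ \lesssim (Nr)^{1-s/d}\log^{a+1}N \lesssim N^{1-s/d}.$$

For $\Lambda \in [N/(4n),N]$, Lemma 2 and (iv) give weights $t$ on $Y$ with total $\Lambda+O(1)$ and seminorm $O(\Lambda\delta^s+\delta^{s-d}) = O(N^{1-s/d})$. By (i), the set $Y$ has a spanning forest whose edges are reflections and whose trees each contain exactly one point of $V$. If the path in this forest from $v \in V$ to $y$ spells the word $w$, replace $y=wv$ by $y'=wv'$ and keep its weight. Each point moves by at most $\beta$, so the seminorm changes by $O(N\beta^\alpha)=O(1)$.

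The points $y'$, with these weights and the $n$ words of length one, form one more layer, and the enlarged family is connected. Lemma 1 gives a reflection sequence with $N_0+2n\Lambda+O(1)$ points and seminorm $O(N^{1-s/d})$. The number $N_0$ does not depend on $\Lambda$. We take $\Lambda=(N-N_0)/(2n)-C$ with $C$ large, and append $O(1)$ arbitrary reflections to obtain exactly $N$ points.

It remains to count operations. The sets $\mathcal{W}$, $\mathcal{T}$ and $\Sigma_j$ are found in time $(\log N)^{O(1)}$, and one evaluation of $\pi$ costs the same. The $O(N)$ points of $Y_1$ are listed by starting from $Z$ and testing, for each listed point $y$, which of the points $R_iy$ are mapped to $y$ by $\pi$. Lemma 2 requires the moments of $Y$, one linear program of bounded size for each member of $\mathcal{Q}$, and $O(1)$ rounding steps for each treated cube. Wherever we use it, the cubes are small and $\Lambda\side(Q)^{d+1}=O(1)$. We may therefore replace the density of $\sigma$ on each $Q$ by its Taylor polynomial of degree $d$. This changes $\Lambda\sigma$ by $O(1)$ in total variation and makes its moments explicit. Finally, the loop of Lemma 1 is written out by a depth-first search.
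\end{proof}

\subsection{Mixing.}
We turn to Theorem 2. Let $Pf=\frac1n\sum_i f\circ R_i$, a self-adjoint contraction on $L^2(\sigma)$, and put $\tau=\lceil\log^{2a+2}N\rceil$. Call a function \emph{simple} if it is a linear combination of indicators of caps and of isometric images of cubes, where the absolute values of the coefficients sum to at most $N^{10}$. The function $1$ is simple, and $P$ preserves simple functions. The next lemma is a known type of consequence of (SK), compare \cite{dolg,varju}.

\begin{lem}
If $f$ and $h$ are simple and $t \geq \tau$, then $\sup|P^t(fh)-\int fh\,d\sigma| \leq N^{-80}$.
\end{lem}

\begin{proof}
Let $p$ be a polynomial of degree at most $L$, where $L \geq 2$, with mean zero on $\Sd$ and $\|p\|_2=1$. Put
$$ \gamma = 1-\|Pp\|_2^2 = \frac{1}{2n^2}\sum_{i,j}\|p\circ R_i-p\circ R_j\|_2^2.$$
Then $\|p\circ w-p\|_2 \lesssim |w|\sqrt\gamma$ for words of even length. Bernstein's inequality gives $\|p\circ g-p\circ w\|_2 \lesssim L\|g-w\|$ for rotations $g$ and $w$. By (SK) with $\eta=c/L$, we get $\|p\circ g-p\|_2 \leq 1/2+C\sqrt\gamma\log^aL$ for all $g \in SO(n)$. The average of $p\circ g$ over $SO(n)$ is zero, so $\gamma \gtrsim \log^{-2a}L$. The operator $P$ preserves degree and mean, and $\sup|p| \lesssim L^{d/2}\|p\|_2$. Therefore
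$$ \sup|P^tp| \lesssim L^{d/2}\exp(-ct/\log^{2a}L).$$

Now let $\Omega$ be the intersection of two of the sets in the definition. The $\eta$-neighborhood of its boundary has measure $O(\eta)$. Thus $1_\Omega$ lies between two $N^{101}$-Lipschitz functions with values in $[0,1]$ whose integrals differ by $O(N^{-101})$. By Jackson's theorem, these are uniformly within $O(N^{-101})$ of polynomials of degree $L=N^{202}$. Hence $\sup|P^t1_\Omega-\sigma(\Omega)| \leq N^{-100}$ for $t \geq \tau$, and expanding $fh$ finishes the proof.
\end{proof}

\subsection{The randomized rule.}
We describe an \emph{epoch} of $N$ steps $y_1,\dots,y_N$ from an arbitrary point $y_0$. The infinite sequence consists of consecutive epochs of lengths $N=2,4,8,\dots$

Let $\mathcal{D}$ be the set of cubes of side at least $\delta$, where $\delta \asymp N^{-1/d}$ is a power of $2$. There are $O(N)$ of them, and each point lies in $O(\log N)$. Divide the epoch into blocks of $2\tau$ steps. After $m$ blocks, put
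$$ \mathcal{E}_m(f) = \sum_{t=1}^{2m\tau}\Big(f(y_t)-\int f\,d\sigma\Big) \qquad \mbox{and} \qquad W_m=\sum_{Q \in \mathcal{D}}\mathcal{E}_m(1_Q)\,1_Q.$$
Let $\varepsilon=(\tau\log N)^{-6}$. All indices are drawn uniformly, except at step $\tau+1$ of each complete block. If that step of block $m$ starts from $y$, we choose $i$ with probability
\begin{equation}\label{rule}
\frac1n\Big(1-\varepsilon W_{m-1}(R_iy)+\varepsilon\, PW_{m-1}(y)\Big),
\end{equation}
provided that $\varepsilon|W_{m-1}(R_jy)| \leq 1/2$ for all $j$, and uniformly otherwise. No index ever has probability more than $2/n$. Let $G_M$ be the event that $\varepsilon\sup|W_m| \leq 1/2$ for all $m<M$. Define $\Phi:\ell^2(\mathcal{D}) \to L^2(\sigma)$ by
$$ \Phi v=\sum_{Q}v_Q\,(1_Q-\sigma(Q)), \qquad \mbox{so that} \qquad \sup|\Phi v| \lesssim \sqrt{\log N}\,\|v\|.$$

\begin{lem}
Fix $K>0$. Let $f=1_\Omega-\sigma(\Omega)$, where $\Omega$ is a cap or a cube. Suppose that $f=\Phi v+e$, where $\|v\|^2+N\|e\|_2^2 \leq \theta^2$ and $1 \leq \theta \leq N$. For each $M \leq N/(2\tau)$, outside an event of probability $N^{-K}$, the event $G_M$ implies
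$$ |\mathcal{E}_M(f)| \leq C_K\,\theta\,\tau^3\varepsilon^{-1/2}\log^{3/2}N.$$
\end{lem}

\begin{proof}
We let the test function evolve backwards in time in such a way that its change cancels the drift caused by \eqref{rule}.

\emph{Step 1: the test functions.} Let $U=I+P$, so that $0 \preceq U \preceq 2I$. Define functions of mean zero by
$$ f_M=f, \qquad f_{m-1}=f_m-\varepsilon\,\Phi\Phi^*Uf_m.$$
With $S=U^{1/2}\Phi$ we have $\varepsilon\|S\|^2 \leq 1$ and
$$ U^{1/2}f_m=(I-\varepsilon SS^*)^{M-m}(Sv+U^{1/2}e).$$
Since $\lambda\sum_{k \geq 0}(1-\varepsilon\lambda)^{2k} \leq 1/\varepsilon$ for $0<\lambda \leq 1/\varepsilon$, this gives $\sum_m\|U^{1/2}f_m\|_2^2 \lesssim \theta^2/\varepsilon$. Next, $f-f_m=\Phi u_m$ with
$$ u_m=\varepsilon S^*\sum_{k<M-m}(I-\varepsilon SS^*)^k(Sv+U^{1/2}e).$$
The sum $q=\sum_{k<M-m}(1-\varepsilon\lambda)^k$ satisfies $\varepsilon\lambda q \leq 1$ and $q \leq N$, hence $\varepsilon\sqrt\lambda\,q \leq \sqrt{\varepsilon N}$. It follows that $\|u_m\| \lesssim \theta$. Consequently $\sup|f_m| \lesssim \theta\sqrt{\log N}$, and $f_m$ is simple with coefficient sum $O(N^2)$. The identity $I=\sum_{k<\tau}(-P)^kU+(-P)^\tau$ and Lemma 5 give $\|f_m\|_2 \leq \tau\|Uf_m\|_2+N^{-80}$. Therefore
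\begin{equation}\label{sum}
\sum_{m=1}^M\|f_m\|_2^2 \lesssim \tau^2\theta^2/\varepsilon.
\end{equation}

\emph{Step 2: a martingale.} Let $\varphi_t=f_m$ if $t$ lies in block $m \leq M$, and $\varphi_t=0$ for $t>2M\tau$. Put
$$ h_t=\sum_{k=0}^{\tau-1}P^k\varphi_{t+k}, \qquad X_m=\sum_{t \in \text{block } m}\big(h_t(y_t)-Ph_t(y_{t-1})\big).$$
The functions $h_t$ and $W_m$ are simple, and $h_t-Ph_{t+1}=\varphi_t+O(N^{-80})$. Hence
\begin{equation}\label{poisson}
\sum_{t=1}^{2M\tau}\varphi_t(y_t)=\sum_{m=1}^MX_m+O(\tau\theta\sqrt{\log N}).
\end{equation}
Let $\mathcal{F}_m$ be the history up to the end of block $m$. We compute $\mathbb{E}(X_m\,|\,\mathcal{F}_{m-1})$ on $G_m$, writing $W=W_{m-1}$. The uniform steps contribute zero. At the biased step, $h_t$ equals $h=\sum_{k<\tau}P^kf_m$. If this step starts from $y$, then its mean contribution is
$$ -\varepsilon\big(P(Wh)-PW\cdot Ph\big)(y).$$
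The point $y$ results from $\tau$ uniform steps. Lemma 5 and $(I-P)h=f_m+O(N^{-80})$ now give
\begin{align*}
\mathbb{E}(X_m\,|\,\mathcal{F}_{m-1}) &= -\varepsilon\langle W,(I-P^2)h\rangle+O(N^{-70})\\
&= -\varepsilon\langle W,Uf_m\rangle+O(N^{-70})\\
&= -\mathcal{E}_{m-1}(f_m-f_{m-1})+O(N^{-70}).
\end{align*}
In the last line we used that $\langle W,g\rangle=\mathcal{E}_{m-1}(\Phi\Phi^*g)$ for $g$ of mean zero. Summation by parts shows that
$$ \mathcal{E}_M(f)=\sum_{t=1}^{2M\tau}\varphi_t(y_t)+\sum_{m=1}^M\mathcal{E}_{m-1}(f_m-f_{m-1}).$$
With the martingale differences $\xi_m=X_m-\mathbb{E}(X_m\,|\,\mathcal{F}_{m-1})$ and \eqref{poisson}, we conclude that on $G_M$
$$ \mathcal{E}_M(f)=\sum_{m=1}^M\xi_m+O(\tau\theta\sqrt{\log N}).$$

\emph{Step 3: concentration.} This step does not use $G_M$. We have $\xi_m^2 \lesssim \tau^4\theta^2\log N$. For $m \geq 2$, the law of blocks $m-1$ and $m$ given $\mathcal{F}_{m-2}$ is at most $4$ times their law under the uniform walk. By Cauchy--Schwarz and Lemma 5, with $f_{M+1}=0$,
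\begin{align*}
\mathbb{E}(\xi_m^2\,|\,\mathcal{F}_{m-2}) \leq \mathbb{E}(X_m^2\,|\,\mathcal{F}_{m-2}) &\lesssim \tau\sum_{t \in \text{block } m}\|h_t\|_2^2+N^{-70}\\
&\lesssim \tau^4\big(\|f_m\|_2^2+\|f_{m+1}\|_2^2\big)+N^{-70}.
\end{align*}
Let $\Gamma=C\tau^6\theta^2/\varepsilon$ with $C$ large. By \eqref{sum} these deterministic bounds add up to at most $\Gamma$, and also $\xi_m^2 \leq \Gamma$. Using $e^z \leq 1+2z$ on $[0,1]$, we obtain $\mathbb{E}\exp(\sum\xi_m^2/\Gamma) \leq e^3$ for the sum over even $m$, and likewise for odd $m$. Burkholder's inequality then gives, for $p \geq 2$,
$$ \Big\|\sum_m\xi_m\Big\|_{L^p} \leq p\,\Big\|\Big(\sum_m\xi_m^2\Big)^{1/2}\Big\|_{L^p} \lesssim p^{3/2}\sqrt\Gamma.$$
Markov's inequality with $p=K\log N$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Apply Lemma 6 to all $M$ and all cubes in $\mathcal{D}$, with $e=0$ and $\theta=1$. With probability at least $1-N^{-2}$, for every $M$ the event $G_M$ implies
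$$ \varepsilon\sup|W_M| \lesssim \sqrt\varepsilon\,\tau^3\log^{5/2}N = \log^{-1/2}N,$$
and hence $G_{M+1}$. As $W_0=0$, all the events $G_M$ then hold.

For a cap, let $v$ be the indicator of the maximal cubes of $\mathcal{D}$ contained in it. By (C) and $d \geq 2$, we have $\|v\|^2 \lesssim \delta^{1-d}$ and $\|e\|_2^2 \lesssim \delta$. We can therefore take $\theta \asymp N^{1/2-1/(2d)}$. There is a family of $N^{O(1)}$ caps such that every cap lies between two members whose measures differ by at most $1/N$. Apply Lemma 6 to this family with $K$ large. An incomplete block changes a count by at most $2\tau$. Hence, with probability at least $1-1/N$, every initial segment of the epoch has counting error at most $N^{1/2-1/(2d)}(\log N)^{O(1)}$ on every cap.

By the Borel--Cantelli lemma this holds for all but finitely many epochs. The bounds grow geometrically, so adding them gives the stated estimate. Each step updates $O(\log N)$ counters, and a biased step reads $O(\log N)$ counters and areas $\sigma(Q)$. It is enough to know the areas to accuracy $N^{-10}$, since this changes the failure probability of an epoch by $O(N^{-7})$. Taylor expansion of the density provides this accuracy in time $(\log N)^{O(1)}$.
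\end{proof}

\section{Concluding Remarks}
We first justify the comparison with the random order of \cite{stein} and the cyclic order of \cite{shao}.

\begin{proposition}
Let $n \geq 3$ and let $A$ be invertible. If the indices are independent and $i$ has probability $\|a_i\|^2/\|A\|_F^2$, then $\mathbb{E}D_2^2 \geq c_A/N$ for large $N$. If the order is periodic, then $D_2$ does not tend to zero.
\end{proposition}

\begin{proof}
The mean of one random reflection is $M=I-2A^TA/\|A\|_F^2$, whose eigenvalues lie in $(-1,1)$. Therefore
\begin{align*}
\mathbb{E}\Big\|\sum_{k=1}^Nx_k\Big\|^2 &= \sum_{k=1}^N\mathbb{E}\big\langle x_k,(I+2M+\dots+2M^{N-k})x_k\big\rangle\\
&= \sum_{k=1}^N\mathbb{E}\big\langle x_k,(I+M)(I-M)^{-1}x_k\big\rangle+O(1) \gtrsim N.
\end{align*}
The coordinate functions belong to $H^{(d+1)/2}$, which gives the first claim. A periodic order keeps the points on finitely many isometric images of one orbit of a closed abelian subgroup of $O(n)$. Such an orbit has dimension at most $\lfloor n/2\rfloor<d$, so the points stay in a closed null set.
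\end{proof}

The assumption $n \geq 3$ is essential. For $n=2$, suppose that the angle between the two lines is within $e^{-q}$ of a multiple of $\pi/q$. Whatever the order, the first $N=\lfloor e^{q/2}\rfloor$ points are within $O(e^{-q/2})$ of a set of at most $2q$ points, and their discrepancy is $\gtrsim 1/\log N$. There are irrational multiples of $\pi$ for which this happens for infinitely many $q$. In higher dimensions, commutators produce small rotations at every scale, which is the mechanism behind (SK).

Theorem 1 needs to know $N$ in advance and relies on undoing reflections, while Theorem 2 uses randomness and loses logarithms. We do not know whether the advantages of the two can be combined.
\begin{quote}
\textbf{Question.} For generic $A$, is there one explicit infinite order with $i_{k+1} \neq i_k$ for which $D_2 = O(N^{-1/2-1/(2d)})$ for all $N$?
\end{quote}

\end{document}
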